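# RANDOM LOGARITHMIC INTERVENTIONS SUFFICE FOR SAMPLE-EFFICIENT NONLINEAR CAUSAL REPRESENTATION LEARNING, AND FIXED ONES DO NOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Same-unit pairs from $\lceil\log_2(d+1)\rceil$ intervention environments are known to identify $d$ nonlinear latent causal variables and their graph. That count presumes exact knowledge of the observed laws. We determine how many environments are needed when each supplies only $n$ pairs. Our models have nonparametric mechanisms of bounded indegree and a nonlinear decoder, with exogenous residuals that can be read linearly from a dictionary of polynomially many features. For every fixed design with $O(\log d)$ environments, we construct two smooth one-edge models with opposite causal directions that take $e^{\Omega(d)}$ pairs to distinguish. Drawing the targets at random removes this obstruction. With $O(\log d)$ random environments, polynomially many pairs recover the hidden targets and the DAG exactly, and the mechanisms and variables to any prescribed accuracy. The proof rests on a transfer inequality: every $D$-dimensional function space extrapolates from one random environment to another with expected loss at most $D$, even when their laws are almost mutually singular. Matching bounds show that, at sufficiently large polynomial sample sizes, the minimax number of environments is $\Theta(\log d)$ for randomized designs and $\Theta(d/\log d)$ for fixed designs.

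## 1 INTRODUCTION

Distinct experiments are expensive, so a basic question in causal representation learning is how few of them suffice. Early nonparametric results use at least one environment per latent variable (Brehmer et al., 2022; von Kügelgen et al., 2023). Cao et al. (2026) reduce the count to exactly $\lceil\log_2(d+1)\rceil$ by combining same-unit pairs with multi-node targets. Their theorem concerns population laws. Lee et al. (2026) obtain finite-sample rates with $O(\log d)$ environments, for a linear decoder and linear mechanisms. It has remained open whether the logarithmic saving survives sampling in a nonlinear model.

Two obstacles stand in the way. First, a logarithmic design changes many mechanisms at once, so different environments can occupy almost disjoint regions of the observation space. A pair reveals a residual coordinate only in environments that do not target it. Its mechanism is revealed only in environments that do. The learner must therefore use each coordinate in a region where it was never learned. Second, peeling nodes one at a time can multiply the estimation error at each of $d$ steps.

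The first obstacle defeats every small fixed design. A decoder can recognize the environment from a single observation and rearrange two coordinates accordingly. We use this to hide the direction of an edge from any learner with fewer than $e^{\Omega(d/m)}/m^2$ pairs in each of $m$ environments. The hard models are smooth and well conditioned, and their observations consist of the true residuals and just two further features.

Randomization removes the obstacle. We prove that if the features are fixed before the targets are drawn, then, with high probability, every linear combination of them that is small in one environment is small in the others. The loss is polynomial in the number of features, and the inequality requires no smoothness. It transfers each residual coordinate to the environments that target it. We overcome the second obstacle with a stability bound that compares two whole structural models without recursing over nodes.

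We make three contributions:

1. *Random-environment transfer.* We prove an extrapolation inequality for arbitrary finite-dimensional function spaces under random interventions (Theorem 3.1).
2. *Polynomial-sample recovery.* We learn nonlinear causal representations from $O(\log d)$ random environments with hidden targets (Theorem 4.3).
3. *Optimal finite-sample intervention complexity.* Every fixed logarithmic design needs $e^{\Omega(d)}$ pairs (Theorem 4.4). The optimal counts are $\Theta(\log d)$ with randomization and $\Theta(d/\log n)$ without it (Corollary 4.5).

## 2 PROBLEM FORMULATION

### 2.1 Latent structural model

Let $\mathcal G$ be a DAG on $[d]$, with $d\ge2$. Residuals $\mathbf U\sim\mathrm{Unif}([0,1]^d)$ generate

$$Z_i=f_i(Z_{\mathrm{pa}(i)},U_i),\qquad i\in[d],$$

where each $f_i(z,\cdot)$ is an increasing $C^1$ bijection of $[0,1]$. The solution map $F:\mathbf U\mapsto\mathbf Z$ of this structural causal model (SCM) is a bijection of the cube. We write $F_i(v,t)$ for the value of $F_i$ at $v$ with $v_i$ replaced by $t$.

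### 2.2 Paired environments

An intervention on $S\subseteq[d]$ replaces each $Z_i$, $i\in S$, by an independent uniform draw $\xi_i$ and reuses the other residuals. When each node has one continuous replacement law of full support, uniformity is just a choice of scale for $Z_i$. Let $F^S(\mathbf U_{S^c},\xi_S)$ be the resulting state, let $\mathbf V$ be its image under $F^{-1}$, and let $P_S$ be the law of $\mathbf V$.

We have $V_i=U_i$ for $i\notin S$ and $F_i(\mathbf V)=\xi_i$ for $i\in S$. Hence, in any topological order,

$$\mathbb P(V_i\le t\mid \mathbf V_{<i})=\begin{cases}t,&i\notin S,\\ F_i(\mathbf V,t),&i\in S.\end{cases}\tag{1}$$

Thus $P_S$ has density $\prod_{i\in S}\rho_i$, where $\rho_i=\partial_{v_i}F_i$. This is the factorization of Cao et al. (2026).

Since $F$ is invertible, we write the unknown measurable decoder as a function of the residuals. A state with residuals $v$ is observed as $g(v,N)\in[-1,1]^D$. The optional nuisance $N$ has a fixed law and is drawn independently for each observation.

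A *design* is a list of target sets $S_1,\dots,S_m$. Environment $e$ supplies $n$ independent copies of

$$(\mathbf X,\mathbf X^{(e)})=\big(g(\mathbf U,N),\,g(\mathbf V,N')\big).$$

Put $S_0=\varnothing$ and $P_e=P_{S_e}$. We write $\mathbb E_e$ for expectation over $\mathbf V\sim P_e$ and $N$.

### 2.3 Regularity and linear readout

Fix an integer $\Delta\ge1$ and constants $B\ge2$, $L\ge1$, $\beta\in(0,1]$ and $\alpha\ge0$.

**Assumption 2.1 (Regular SCM).**

- (a) Every indegree is at most $\Delta$, and $B^{-1}\le\partial_{u}f_i\le B$.
- (b) Every map $F^S$ is $L$-Lipschitz for $\|\cdot\|_\infty$.
- (c) Every edge $l\to i$ satisfies $\|f_i-\int_0^1f_i\,dz_l\|_{L^2(\mathrm{Leb})}\ge\beta$.

Part (a) gives overlap at each node, but permits joint density ratios that are exponential in $d$. Part (b) makes $F$ and every $f_i$ $L$-Lipschitz. It holds at any depth, with $L=Bd$, if each mechanism is $1$-Lipschitz in its parents. Part (c) concerns direct effects only, so effects along different paths may cancel.

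**Assumption 2.2 (Linear readout).** For each $j$ there are an unknown vector $w_j$ with $\|w_j\|_2\le L$ and an unknown function $\phi_j$ with $|\phi_j(t)-\phi_j(t')|\ge|t-t'|$ such that

$$|\langle w_j,g(v,N)\rangle-\phi_j(v_j)|\le\alpha\qquad\text{for all }v,N.$$

The factual mean curve $\mu_j(t)=\mathbb E[\mathbf X\mid U_j=t]$ is $L$-Lipschitz for $\|\cdot\|_2$.

The vector $\mathbf X$ may be any dictionary of features of the raw data, such as monomials or the outputs of a pretrained network. The assumption then says that the nonlinear residual encoder lies approximately in the span of that dictionary. The other directions of $\mathbf X$ may depend on all the latent variables and need not be continuous.

### 2.4 Learning target

The learner knows the constants and the environment labels, but not the target sets. It returns a DAG, mechanisms $\widehat f_i$ and an encoder $\widehat z$. Reflecting node $i$ replaces $(U_i,Z_i)$ by $(1-U_i,1-Z_i)$ and preserves both assumptions.

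The output is *$\epsilon$-correct* if, after relabeling the nodes and reflecting some of them:

- the returned DAG is $\mathcal G$;
- $\|\widehat f_i-f_i\|_\infty\le\epsilon$ for every $i$;
- in each environment $e=0,\dots,m$, a fresh observation is encoded within $\epsilon$ of its endogenous state, in $\|\cdot\|_\infty$, with probability at least $1-\epsilon$.

A *fixed* design must work for every model. A *randomized* design is drawn independently of the model, and the success probability includes that draw.

## 3 RESIDUAL TRANSFER

### 3.1 Transfer between random environments

Let $\psi(v,N)\in\mathbb R^D$ be bounded and measurable. The extrapolation factor from $P_S$ to a point is

$$\Lambda_S(v,N)=\sup_w\frac{|\langle w,\psi(v,N)\rangle|}{\big(\mathbb E_{P_S}\langle w,\psi\rangle^2\big)^{1/2}},\qquad 0/0:=0.$$

**Theorem 3.1 (Random-environment transfer).** *Suppose $B^{-1}\le\rho_i\le B$ for every $i$. Let $S$ and $S'$ be independent sets, each containing every node independently with probability $p\in(0,1)$, where $\min\{p,1-p\}\le B^{-2}$. Then*

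$$\mathbb E_{S,S'}\,\mathbb E_{P_{S'}}\Lambda_S\le D .$$

The bound does not involve $d$. The supremum lies inside the expectation, so it covers functions chosen after the design is known.

The proof constructs a random intermediate law. Given $S$, this law averages to $P_S$. A draw from it can nevertheless be coupled so as to be independent of $S$. Appendix B gives the construction.

### 3.2 Invariance whitening

Let $\mathbf A_e=\mathbb E[(\mathbf X-\mathbf X^{(e)})(\mathbf X-\mathbf X^{(e)})^\top]$ for $e\in[m]$. Let $\mathbf A_0=2\operatorname{Cov}(\mathbf X)$ be the same moment for two independent factual observations. Hats denote sample averages. For nonempty $\mathcal E\subseteq[m]$ and a small $\lambda>0$, set

$$\mathbf T_{\mathcal E}=\Big(\mathbf I+\lambda^{-1}\sum_{e\in\mathcal E}\widehat{\mathbf A}_e\Big)^{-1/2},\qquad s(\mathcal E)=\operatorname{tr}(\mathbf T_{\mathcal E}\widehat{\mathbf A}_0\mathbf T_{\mathcal E}).$$

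The matrix $\mathbf T_{\mathcal E}$ suppresses directions that change within pairs from $\mathcal E$. Appreciable variance survives only if some node is untargeted throughout $\mathcal E$. The maximal sets with $s(\mathcal E)>3D\lambda$ will therefore be

$$\mathcal E_j=\{e\in[m]:j\notin S_e\},\qquad j\in[d].$$

These sets determine the hidden targets. Each also supplies a distance $\varrho_j(x,x')=\|\mathbf T_{\mathcal E_j}(x-x')\|_2$ that tracks residual $j$.

### 3.3 Unrolling a residual

Under $\varrho_j$, most observations lie near a curve parametrized by $v_j$. We locate a point on this curve by cutting the curve there.

Fix a tolerance $\tau$ and put $K=3L$. Draw a factual reference sample, and join two reference points when $\varrho_j\le K\tau$. To *cut at* $x$, delete the reference points within distance $K^3\tau$ of $x$. The *mass* of a remaining component is its fraction of the whole reference sample. Let $b(x)$ be the largest such mass, and let $x_\star$ be a reference point that maximizes $b$. Define

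$$\widehat q_j(x)=\begin{cases}0,&\varrho_j(x,x_\star)\le6K^5\tau,\\ \text{mass of the component of }x_\star\text{ after cutting at }x,&\text{otherwise.}\end{cases}\tag{2}$$

### 3.4 Fitting the structural model

Let $W_1$ be the Wasserstein distance for $\|\cdot\|_\infty$ on the cube. Take a finite net $\mathfrak N$ of regular SCMs. For each environment and each pair of models in $\mathfrak N$, choose a $1$-Lipschitz test function with values in $[0,1]$ that attains the $W_1$ distance between their residual laws.

**Algorithm 1 (Residual transfer).** The three steps use independent samples.

1. Compute the maximal sets with $s(\mathcal E)>3D\lambda$ and read off the targets.
2. Construct $\widehat q=(\widehat q_1,\dots,\widehat q_d)$ by (2).
3. Apply $\widehat q$ to the interventional observations. Select the model in $\mathfrak N$ that minimizes the largest difference between predicted and empirical test-function means.

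Return this model, whose solution map is $\widehat F$, and the encoder $\widehat z=\widehat F\circ\widehat q$.

## 4 LEARNING RESULTS

### 4.1 Recovery under an adequate design

Write $\mathbf R_j=g(v,N)-\mu_j(v_j)$. This function does not depend on the design.

**Definition 4.1 (Adequate design).** Let $\kappa\ge1$. A design is *$\kappa$-adequate* for a model if:

- (D1) For all distinct $i,j$, some environment targets $i$ and not $j$.
- (D2) For all $w$, $j$ and $e,e'\in[m]$, we have $\mathbb E_{e'}|\langle w,\mathbf R_j\rangle|\le\kappa\,(\mathbb E_e\langle w,\mathbf R_j\rangle^2)^{1/2}$.
- (D3) For each set $I$ of at most $2\Delta+1$ nodes, there is $e_I\in\{0,\dots,m\}$ such that every $k\in I$ lies in some $S_e$ with $P_{e_I}\le\kappa P_e$.

**Theorem 4.2 (Finite-sample recovery).** *There is $c=c(\Delta)$ with the following property. Let Assumptions 2.1 and 2.2 hold, let the design be $\kappa$-adequate, and let $\epsilon,\delta\in(0,1)$. Put $\mathsf P=dDmBL\kappa/(\beta\epsilon\delta)$. If $n\ge\mathsf P^{c}$ and $\alpha\le\mathsf P^{-c}$, then with probability at least $1-\delta$ Algorithm 1 recovers all target sets and is $\epsilon$-correct.*

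Condition (D1) separates the residuals and later determines the causal order. Condition (D2) carries each residual into the environments that target it. Condition (D3) allows a node and its parents to be examined under one law. Appendices C–E contain the proof and the parameter choices.

### 4.2 Random logarithmic designs

**Theorem 4.3 (Polynomial samples from random environments).** *Let Assumptions 2.1 and 2.2 hold. Target each node in each environment independently with probability $p\in(0,1)$, where $\min\{p,1-p\}\le B^{-2}$, and let*

$$m\ge\frac{\log(6d^2/\delta)}{p(1-p)}+\frac{\log(6d^{2\Delta+1}/\delta)}{p^{2\Delta+1}}.$$

*Put $\mathsf Q=dDmBL/(\beta\epsilon\delta)$. There is $c'=c'(\Delta)$ such that, if $n\ge\mathsf Q^{c'}$ and $\alpha\le\mathsf Q^{-c'}$, then with probability at least $1-\delta$ Algorithm 1 recovers all target sets and is $\epsilon$-correct.*

For fixed $\Delta$, every admissible constant $p$ gives $m=O(\log(d/\delta))$. The choice $1-p=(B^2+4\Delta+2)^{-1}$ has $p^{2\Delta+1}\ge1/2$ and gives

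$$m=O\big((B^2+\Delta)\log(d/\delta)\big).$$

The number of environments does not depend on the dictionary size, the edge margin or the accuracy.

### 4.3 Fixed designs

**Theorem 4.4 (Exponential lower bound).** *There are absolute constants $L_0$ and $\epsilon_0>0$ with the following property. Fix any design with $m$ environments, and an integer $2\le k\le d$ such that*

$$mk\le d-2\qquad\text{or}\qquad mk\log(2\mathrm e d/k)<d\log d.\tag{3}$$

*There are two models, with single edges $i\to j$ and $j\to i$, that satisfy Assumptions 2.1 and 2.2 with*

$$\Delta=1,\quad B=2,\quad L=L_0,\quad\beta=1/19,\quad\alpha=0,\quad D=d+2.$$

*Their decoders are smooth deterministic embeddings with the same image. Any learner that is $\epsilon_0$-correct with probability at least $2/3$ in both models needs*

$$n\ge\frac{\exp((k-1)/1152)}{6m^2},$$

*even if it is given the target sets and the two candidate models.*

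If $m\le C\log d$, choose $x\in(0,1)$ with $Cx\log(2\mathrm e/x)<1$ and take $k=\lfloor xd\rfloor$. The bound becomes $n\ge e^{\Omega(d)}$.

When the target signatures are distinct and nonzero, both models satisfy the hypotheses of the identification theorem of Cao et al. (2026). They are then identifiable from their laws, yet exponentially hard to distinguish from samples.

### 4.4 Optimal intervention complexity

Let $m_{\mathrm{rand}}(d,n)$ be the least number of environments for which some randomized design and learner are $\epsilon$-correct with probability at least $2/3$ in every model. Define $m_{\mathrm{fix}}(d,n)$ in the same way for fixed designs.

**Corollary 4.5 (Optimal number of environments).** *Fix $\Delta\ge1$, $B\ge2$, $L\ge L_0$, $\beta\le1/19$, $\epsilon\le\epsilon_0$, $\alpha=0$ and $a>1$, and let $d+2\le D\le d^a$. There is $C$ such that, uniformly over $d^C\le n\le e^{\sqrt d}$,*

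$$m_{\mathrm{rand}}(d,n)=\Theta(\log d),\qquad m_{\mathrm{fix}}(d,n)=\Theta\!\left(\frac d{\log n}\right).$$

With polynomially many pairs, the best fixed design saves only a logarithmic factor over one environment per node. Appendix F proves Theorem 4.4 and the corollary.

## 5 DISCUSSION AND CONCLUSION

At the population level, a design needs only to give the nodes distinct nonzero signatures. With finite samples, it must also let the learner carry coordinates from one environment to another. Fixed designs must achieve this through overlap, which limits them to resolving $O(\log n)$ nodes per environment. Random designs achieve it without overlap and keep the logarithmic count.

The positive result assumes more than the population theorem does. It needs a linear readout, bounded indegree, quantitative regularity and one replacement law per node. We have not optimized the polynomial exponents. For fixed $B$, $\Delta$ and $p$, and $m=O(\log(d/\delta))$, the first two steps of Algorithm 1 run in polynomial time, but the third is an exhaustive search. We leave open an efficient version of that step, and the extension to encoder classes that do not lie near a low-dimensional linear space.

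# APPENDIX

## A RELATED WORK

**Paired identification.** Cao et al. (2026) is the closest work. We use its paired model, its factorization (1), and its idea that an untargeted residual tests for children. Our lower bound also uses its quadratic two-node mechanism. Its explicit finite-sample estimators assume that the observation is an invertible affine image of probit-transformed residuals. That is a linear readout with no further features, although its Gaussian tails fall outside our bounded setting. For general decoders, its error bound involves an unspecified inverse modulus. Theorem 4.4 shows that such a modulus can be exponentially poor.

**Finite-sample guarantees.** Acartürk et al. (2024) treat linear decoders and single-node interventions. Lee et al. (2026) treat linear decoders and linear mechanisms with $O(\log d)$ unpaired environments, and allow any design satisfying (D1). In our nonlinear class, no fixed logarithmic design is sample-efficient.

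**Intervention design.** Logarithmic separating systems are classical for observed variables (Eberhardt et al., 2005; Hyttinen et al., 2013). Lippe et al. (2022) use them for temporal latent models. Hu et al. (2014) show that randomization also helps to orient observed graphs, for combinatorial reasons. The entropy count in Lemma F.1 follows Katona (1966).

**Extrapolation and estimation.** For a single function and product measures, Theorem 3.1 is a form of reverse hypercontractivity (Borell, 1982; Mossel et al., 2013). We need uniformity over a whole function space and dependent coordinates. Kalavasis et al. (2024) prove transfer inequalities for low-degree polynomials, with constants that depend on density ratios to a log-concave measure. Our estimator also draws on slow feature analysis (Wiskott & Sejnowski, 2002), the projection argument of Efron & Stein (1981), and minimum-distance selection (Yatracos, 1985).

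## B PROOF OF THE TRANSFER INEQUALITY

Order the nodes topologically. Let $k_{i,0}$ and $k_{i,1}$ be the conditional densities of $V_i$ given $\mathbf V_{<i}$ when $i$ is untargeted and targeted, respectively. We use only that their ratio lies in $[B^{-1},B]$. Exchanging them and complementing $S$ if necessary, we may assume $p\le B^{-2}$.

Put $k_{i,t}=(1-t)k_{i,0}+tk_{i,1}$. This function integrates to one in $v_i$. For $t\le0$ it is at least $(1+t(B-1))k_{i,0}$. It is therefore a conditional density for all $t\in[-1/(B-1),1]$. For a vector $\mathbf t$ with entries in this range, let $Q_{\mathbf t}$ have density $\prod_ik_{i,t_i}$. This density is affine in each $t_i$, so

$$\bar P:=\mathbb E_{S'}P_{S'}=Q_{(p,\dots,p)}.$$

**Lemma B.1 (Intermediate law).** *There is a coupling $(\mathbf t,S,\mathbf V)$ such that:*

1. *$S$ has the law in Theorem 3.1, $\mathbf V\sim\bar P$, and $S$ and $\mathbf V$ are independent;*
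2. *$\mathbf V$ has conditional law $Q_{\mathbf t}$ given $\mathbf t$;*
3. *$\mathbb E[Q_{\mathbf t}\mid S]=P_S$.*

*Proof.* For $i=1,\dots,d$, make three draws.

- Independently of the past, set $t_i=1$ with probability $1/B$, and otherwise set $t_i=-(1-pB)/(B-1)$. Then $\mathbb Et_i=p$.
- Draw $V_i$ from $k_{i,t_i}(\cdot\mid\mathbf V_{<i})$.
- If $t_i=1$, put $i$ in $S$ with probability $pB\,k_{i,p}/k_{i,1}$, evaluated at $\mathbf V_{\le i}$. Otherwise leave $i$ out.

The last probability is at most $pB^2\le1$. Property 2 holds by construction.

Condition on all draws at earlier nodes. Then $V_i$ has density $k_{i,p}$, and its subdensity on the event $\{i\in S\}$ is

$$\frac1B\,k_{i,1}\cdot pB\,\frac{k_{i,p}}{k_{i,1}}=p\,k_{i,p}.$$

Hence $\sigma_i=\mathbf 1\{i\in S\}$ is Bernoulli$(p)$ and conditionally independent of $V_i$. Multiplying these conditional laws proves property 1.

Since $\sigma_i=1$ forces $t_i=1$, the conditional law of $(t_i,\sigma_i)$ is determined by its two marginals. These do not depend on the past, so the pairs $(t_i,\sigma_i)$ are independent. We have $\mathbb E[t_i\mid\sigma_i=1]=1$, and $\mathbb Et_i=p$ then gives $\mathbb E[t_i\mid\sigma_i=0]=0$. Property 3 follows because $Q_{\mathbf t}$ is affine in each $t_i$. ∎

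*Proof of Theorem 3.1.* Set $\Gamma_S=\mathbb E_{P_S}\psi\psi^\top$ and $\Gamma_{\mathbf t}=\mathbb E_{Q_{\mathbf t}}\psi\psi^\top$. Every $P_S$ is equivalent to Lebesgue measure. The matrices $\Gamma_S$ therefore have a common range, which contains $\psi$ almost everywhere. Restricting to this range, we may assume that they are invertible. Then $\Lambda_S=\|\Gamma_S^{-1/2}\psi\|_2$.

Use the coupling of Lemma B.1 with an independent nuisance $N$. By property 1, the quantity to be bounded is $\mathbb E\Lambda_S(\mathbf V,N)$. By property 2, $\psi=\psi(\mathbf V,N)$ lies in the range of $\Gamma_{\mathbf t}$ almost surely. Writing $\Gamma_{\mathbf t}^+$ for the pseudoinverse,

$$\Lambda_S=\big\|\Gamma_S^{-1/2}\Gamma_{\mathbf t}^{1/2}(\Gamma_{\mathbf t}^+)^{1/2}\psi\big\|_2\le\sqrt{\operatorname{tr}(\Gamma_S^{-1}\Gamma_{\mathbf t})}\;\sqrt{\psi^\top\Gamma_{\mathbf t}^+\psi}.$$

Property 3 gives $\mathbb E[\Gamma_{\mathbf t}\mid S]=\Gamma_S$, so the trace has expectation at most $D$. Property 2 gives $\mathbb E[\psi^\top\Gamma_{\mathbf t}^+\psi\mid\mathbf t]=\operatorname{rank}\Gamma_{\mathbf t}\le D$. Cauchy–Schwarz completes the proof. ∎

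## C RESIDUAL AND TARGET RECOVERY

Throughout this appendix, assume (D1) and (D2), and condition on a first-step sample for which

$$\|\widehat{\mathbf A}_e-\mathbf A_e\|_{\mathrm{op}}\le\lambda/m\qquad(0\le e\le m).\tag{4}$$

Assume also that

$$\tau\le\tfrac1{12},\qquad\lambda<\frac1{256DL^2},\qquad\alpha\le\min\Big\{\frac\tau2,\sqrt{\frac\lambda{2m}}\Big\}.\tag{5}$$

By (4), $\sum_{e\in\mathcal E}\mathbf A_e\preceq\lambda\mathbf T_{\mathcal E}^{-2}$. Hence

$$\|\mathbf T_{\mathcal E}\|_{\mathrm{op}}\le1,\qquad\mathbf T_{\mathcal E}\Big(\sum_{e\in\mathcal E}\mathbf A_e\Big)\mathbf T_{\mathcal E}\preceq\lambda\mathbf I.\tag{6}$$

Let $J(\mathcal E)$ be the set of nodes that no environment in $\mathcal E$ targets.

**Lemma C.1 (Quantitative invariance).** *For nonempty $\mathcal E\subseteq[m]$,*

$$\mathbb E\operatorname{Cov}(\mathbf X\mid\mathbf U_{J(\mathcal E)})\preceq\sum_{e\in\mathcal E}\mathbf A_e.\tag{7}$$

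*If $j\in J(\mathcal E)$, then any observations $x,x'$ with residuals $v,v'$ satisfy*

$$|v_j-v_j'|\le2L\|\mathbf T_{\mathcal E}(x-x')\|_2+\tau.\tag{8}$$

*Proof.* Let $h=\langle w,\mathbf X\rangle$ and $\Pi_e=\mathbb E[\,\cdot\mid\mathbf U_{S_e^c}]$. The observation $\mathbf X^{(e)}$ is a function of $\mathbf U_{S_e^c}$ and of variables independent of $(\mathbf U,N)$. Thus $w^\top\mathbf A_ew\ge\|h-\Pi_eh\|_{L^2}^2$.

The residuals are independent, so the projections $\Pi_e$ commute. Their product is the conditional expectation given $\mathbf U_{J(\mathcal E)}$. Commuting orthogonal projections satisfy $\mathrm{Id}-\prod_e\Pi_e\preceq\sum_e(\mathrm{Id}-\Pi_e)$, which proves (7).

If $j\in J(\mathcal E)$, the readout $w_j$ changes by at most $2\alpha$ within each pair from $\mathcal E$. Therefore

$$\|\mathbf T_{\mathcal E}^{-1}w_j\|_2^2\le L^2+4m\alpha^2/\lambda\le4L^2.$$

Since $|v_j-v_j'|\le|\langle w_j,x-x'\rangle|+2\alpha$, Cauchy–Schwarz gives (8). ∎

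**Lemma C.2 (Exact targets).** *The maximal nonempty sets with $s(\mathcal E)>3D\lambda$ are exactly $\mathcal E_1,\dots,\mathcal E_d$.*

*Proof.* Let $\mathbf X'$ be an independent copy of $\mathbf X$. By (4), $s(\mathcal E)$ is within $D\lambda$ of $\mathbb E\|\mathbf T_{\mathcal E}(\mathbf X-\mathbf X')\|_2^2$. If $J(\mathcal E)$ is empty, this expectation is at most $2D\lambda$ by (6) and (7). If $j\in J(\mathcal E)$, then (8) and $\mathbb E|U_j-U_j'|=1/3$ make it at least $1/(64L^2)>4D\lambda$.

Thus a set passes the test exactly when it is contained in some $\mathcal E_j$. By (D1), the sets $\mathcal E_j$ are nonempty and none contains another. ∎

Call an observation $x$ with residuals $v$ *good* if $\|\mathbf T_{\mathcal E_j}(x-\mu_j(v_j))\|_2\le\tau$ for every $j$.

**Lemma C.3 (Good observations).** *In each environment $e'=0,\dots,m$, a fresh observation fails to be good with probability at most $2dD\kappa\sqrt\lambda/\tau$.*

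*Proof.* Let $w$ be a row of $\mathbf T_{\mathcal E_j}$. By (D1), $J(\mathcal E_j)=\{j\}$. Hence (6) and (7) give $\mathbb E_0\langle w,\mathbf R_j\rangle^2\le\lambda$.

Choose $e\in\mathcal E_j$. In this environment $V_j=U_j$, so $\mathbf R_j$ changes within a pair by $\mathbf X^{(e)}-\mathbf X$. By (6) and the triangle inequality, $\mathbb E_e\langle w,\mathbf R_j\rangle^2\le4\lambda$. Together with (D2), these bounds give

$$\mathbb E_{e'}|\langle w,\mathbf R_j\rangle|\le2\kappa\sqrt\lambda\qquad(0\le e'\le m).$$

Sum over the $D$ rows, apply Markov's inequality, and take a union bound over $j$. ∎

**Lemma C.4 (Unrolling).** *Suppose all reference points are good and the empirical CDF of their $j$th residuals is uniformly within $\tau/2$ of the uniform CDF. After possibly reflecting node $j$, every good observation satisfies*

$$|\widehat q_j(x)-v_j|\le7K^6\tau.$$

*Proof.* Call $v_j$ the *value* of an observation. The Lipschitz bound on $\mu_j$ and (8) show that, for good $x,x'$ and any $a\ge\tau$,

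$$|v_j-v_j'|\le a\ \Rightarrow\ \varrho_j(x,x')\le Ka,\qquad\varrho_j(x,x')\le a\ \Rightarrow\ |v_j-v_j'|\le Ka.\tag{9}$$

Consecutive reference values differ by at most $\tau$, so their points are joined. Joined points have values within $K^2\tau$.

Put $r=K^4\tau$. Cutting at a good $x$ deletes every point whose value is within $K^2\tau$ of $v_j$, and deletes only points whose values are within $r$ of $v_j$. Consequently no remaining edge crosses $v_j$. The points with values below $v_j-r$ remain and are connected, as are those above $v_j+r$. The CDF bound gives

$$|b(x)-\max\{v_j,1-v_j\}|\le2r.$$

Some reference value is at most $\tau/2$, so $b(x_\star)\ge1-3r$. The value $v_\star$ of $x_\star$ is therefore within $5r$ of an endpoint. Reflect so that $v_\star\le5r$.

If $\varrho_j(x,x_\star)\le6Kr$, then (9) gives $v_j\le5r+6K^2r\le7K^6\tau$, and the output $0$ is accurate. Otherwise (9) gives $|v_j-v_\star|>6r$, which forces $v_j>v_\star+6r$. The component of $x_\star$ then contains all points below $v_j-r$ and none above $v_j$. Its mass is within $2r$ of $v_j$. ∎

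## D STABILITY OF THE STRUCTURAL MODEL

We repeatedly use one consequence of Assumption 2.1(a). Under any intervention, both $Z_k$ and $V_k$ have conditional density at least $1/B$ given the preceding nodes. Hence any collection of these variables, taken at $r$ distinct nodes, has joint density at least $B^{-r}$.

**Lemma D.1 (Perturbing the mechanisms).** *Suppose two regular SCMs have the same DAG and $\|f_i-\widetilde f_i\|_\infty\le s$ for every $i$. Then, for every $S$,*

$$\|F^S-\widetilde F^S\|_\infty\le BLs,\qquad W_1(P_S,\widetilde P_S)\le3B^2L^2s.$$

*Proof.* The bound $\partial_uf_i\ge1/B$ gives $\|F^{-1}-\widetilde F^{-1}\|_\infty\le Bs$ and shows that $F^{-1}$ is $2BL$-Lipschitz. Let $\widetilde z=\widetilde F^S(u,\xi)$. Then

$$u=\widetilde F^{-1}(\widetilde z)_{S^c},\qquad\widetilde z=F^S\big(F^{-1}(\widetilde z)_{S^c},\xi\big).$$

The Lipschitz bound on $F^S$ proves the first claim. Coupling the models through the same $(u,\xi)$ makes their residuals differ by at most $2BL\cdot BLs+Bs$, which proves the second. ∎

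**Lemma D.2 (Inverse stability).** *Let two regular SCMs satisfy $W_1(P_e,\widetilde P_e)\le\omega_0$ for every $e\in[m]$. Suppose (D1) and (D3) hold for the first model, and*

$$\eta:=2(2\Delta+1)LB^{2\Delta+1}\kappa\sqrt{BL\omega_0}<\beta^2.$$

*Then their DAGs are equal, and $\|f_i-\widetilde f_i\|_\infty\le4L\eta^{1/(\Delta+2)}$ for every $i$.*

*Proof.* **A common order.** Fix a topological order of the second model, and suppose it is not topological for $\mathcal G$. Let $l$ be the last node in this order that is preceded by one of its $\mathcal G$-children. Let $R$ consist of $l$ and all earlier nodes. By the choice of $l$, the set $R$ is closed under taking $\mathcal G$-ancestors.

Among the children of $l$ in $R$, choose $i$ first in some topological order of $\mathcal G$. The set $A=\mathrm{an}(i)\setminus\{l\}$ then contains no descendant of $l$, since a longer path from $l$ to $i$ would pass through an earlier child in $R$. In particular, $A$ is closed under taking ancestors.

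By (D1), some environment $e$ targets $i$ and not $l$. Define

$$\varphi(v,t)=F_i(v,t)-\int_0^1F_i(v,t)\,dv_l,\qquad h(v)=\int_{v_i}^1\varphi(v,t)\,dt.$$

The function $h$ is $3L$-Lipschitz, depends only on $v_R$, and integrates to zero in $v_l$. Under $\widetilde P_e$, equation (1) makes $V_l$ uniform and independent of $\mathbf V_{R\setminus\{l\}}$. Thus $\widetilde{\mathbb E}_eh=0$.

Under $P_e$, the variable $V_l$ is uniform and independent of $\mathbf V_A$. Applying (1) at $i$ gives

$$\mathbb E_eh=\mathbb E_e\int_0^1F_i(\mathbf V,t)\varphi(\mathbf V,t)\,dt=\mathbb E_e\int_0^1\operatorname{Var}\big(f_i(Z_{\mathrm{pa}(i)},t)\mid\mathbf V_A\big)\,dt.$$

Given $\mathbf V_A$, every parent of $i$ other than $l$ is fixed, and $Z_l$ has density at least $1/B$. The variance is therefore at least $1/B$ times the variance under a uniform $z_l$. The other parents have joint density at least $B^{-(\Delta-1)}$. Assumption 2.1(c) yields

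$$B^{-\Delta}\beta^2\le\mathbb E_eh-\widetilde{\mathbb E}_eh\le3L\omega_0.$$

On the other hand, $\eta<1$ forces $\omega_0<1$, so $3LB^\Delta\omega_0\le\eta<\beta^2$. This contradiction shows that the models share a topological order.

**Targeted variables.** Fix $e$ and $i\in S_e$. Now put

$$\varphi(v,t)=F_i(v,t)-\widetilde F_i(v,t),\qquad h(v)=\int_0^1\big(\mathbf 1\{v_i\le t\}-\widetilde F_i(v,t)\big)\varphi(v,t)\,dt.$$

This $h$ is $4L$-Lipschitz, and $\varphi(\cdot,t)$ depends only on the predecessors of $i$ in the common order. By (1),

$$\widetilde{\mathbb E}_eh=0,\qquad\mathbb E_eh=\mathbb E_e\int_0^1\varphi(\mathbf V,t)^2\,dt.$$

Since the conditional density of $V_i$ is at most $B$,

$$\mathbb E_e\big(F_i(\mathbf V)-\widetilde F_i(\mathbf V)\big)^2\le4BL\omega_0.\tag{10}$$

**Mechanisms and edges.** Fix $i$, and let $I$ consist of $i$ and its parents in both models. Put $\mathbf Z=F(\mathbf V)$. The Lipschitz bound on $\widetilde f_i$ gives

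$$\big|f_i(Z_{\mathrm{pa}(i)},V_i)-\widetilde f_i(Z_{\widetilde{\mathrm{pa}}(i)},V_i)\big|\le L\sum_{k\in I}|F_k(\mathbf V)-\widetilde F_k(\mathbf V)|.$$

Take expectations under $P_{e_I}$. By (D3) and (10), each summand has expectation at most $2\kappa\sqrt{BL\omega_0}$. The vector $(Z_{I\setminus\{i\}},V_i)$ has density at least $B^{-(2\Delta+1)}$. Hence $\|f_i-\widetilde f_i\|_{L^1(\mathrm{Leb})}\le\eta$.

If some edge into $i$ belonged to only one model, its margin would give

$$\beta^2\le\|f_i-\widetilde f_i\|_{L^2}^2\le\|f_i-\widetilde f_i\|_{L^1}\le\eta,$$

a contradiction. The DAGs are therefore equal.

Finally, let $s=\|f_i-\widetilde f_i\|_\infty$. The difference is $2L$-Lipschitz in at most $\Delta+1$ variables. Its absolute value is thus at least $s/2$ on a set of volume at least $(s/4L)^{\Delta+1}$. This gives $\eta\ge(s/4L)^{\Delta+2}$. ∎

## E PROOFS OF THE RECOVERY THEOREMS

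*Proof of Theorem 4.2.* **Parameters.** We choose the parameters in the following order. Each sample size, and the reciprocal of each tolerance, can be bounded by a power of $\mathsf P$ whose exponent depends only on $\Delta$.

1. Choose $\omega$ so that Lemma D.2, with $\omega_0=7\omega$, has $\eta<\beta^2$ and $L\omega+4BL^2\eta^{1/(\Delta+2)}\le\epsilon$. Set $\tau=\omega/(7K^6)$.

2. Set $s=\omega/(3B^2L^2)$. Group regular SCMs by their DAG and by their mechanism values on a grid of mesh at most $s/(4L)$, rounded down to multiples of $s/2$. Mechanisms in the same group differ by at most $s$. Let $\mathfrak N$ contain one model from each nonempty group. Then, for an absolute constant $C$,
$$\log|\mathfrak N|\le d\Delta\log d+d(CL/s)^{\Delta+2}.$$
By Lemma D.1, every regular SCM has a representative within $W_1$ distance $\omega$ in all environments.

3. Use $n_1$ reference points, and $n_1$ observations per environment in the third step, where
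$$n_1=\Big\lceil2\tau^{-2}\log\big(8m^2|\mathfrak N|^2d/\delta\big)\Big\rceil.$$

4. Choose $\lambda<1/(256DL^2)$ so that
$$(m+1)n_1\cdot2dD\kappa\sqrt\lambda/\tau\le\min\{\epsilon,\delta/4\}.$$
For $c$ large enough, $\alpha\le\mathsf P^{-c}$ implies (5).

5. Estimate each $\mathbf A_e$ from $\lceil32(mD/\lambda)^2\log(8(m+1)D^2/\delta)\rceil$ differences.

**Sampling events.** Each of the following events fails with probability at most $\delta/4$, the second conditionally on the first.

- Inequality (4) holds. This follows from Hoeffding's inequality applied to each matrix entry.
- All observations used in the second and third steps are good. This follows from Lemma C.3.
- The CDF condition of Lemma C.4 holds for every $j$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality, which bounds the probability of a uniform CDF error above $t$ by $2e^{-2n_1t^2}$ (Massart, 1990).
- In each environment, every test function averaged over the true third-step residuals is within $\omega$ of its expectation. This follows from Hoeffding's inequality, since there are at most $m|\mathfrak N|^2$ test functions.

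The labeling and reflections in the last event are determined by the first two steps, so they are independent of the third-step sample.

**Recovery.** Assume all four events. Lemma C.2 recovers the targets. After relabeling and reflection, Lemma C.4 gives $\|\widehat q(x)-v\|_\infty\le\omega$ for every good observation.

The representative of the true model has empirical discrepancy at most $3\omega$, with one $\omega$ each from the net, the sampling and the encoder. The selected model does at least as well. By the choice of test functions, these two models are within $W_1$ distance $6\omega$ in every environment. The selected model is therefore within $7\omega$ of the truth.

Lemma D.2 now recovers the DAG and the mechanisms. For every good observation, Lemma D.1 gives

$$\|\widehat F(\widehat q(x))-F(v)\|_\infty\le L\omega+4BL^2\eta^{1/(\Delta+2)}\le\epsilon.$$

By Lemma C.3, a fresh observation is good with probability at least $1-\epsilon$. ∎

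*Proof of Theorem 4.3.* A union bound shows that (D1) fails with probability at most $d^2e^{-mp(1-p)}\le\delta/6$.

Except with probability $d^{2\Delta+1}\exp(-mp^{2\Delta+1})\le\delta/6$, every set $I$ of at most $2\Delta+1$ nodes is contained in some target set. Choosing that environment as $e_I$ gives (D3).

Set $\kappa=6dm^2D/\delta$. For each $j$ and $e\ne e'$, apply Theorem 3.1 with $\psi=\mathbf R_j$. Markov's inequality gives

$$\mathbb P\big(\mathbb E_{e'}\Lambda_{S_e}>\kappa\big)\le D/\kappa.$$

Outside this event, the inequality in (D2) holds for every $w$. The case $e=e'$ is Cauchy–Schwarz. Hence (D2) fails with probability at most $\delta/6$.

The design is thus $\kappa$-adequate with probability at least $1-\delta/2$. Apply Theorem 4.2 with failure probability $\delta/2$. ∎

## F SHARP INTERVENTION LOWER BOUNDS

### F.1 Two nodes that nearby environments do not separate

Join $e,e'\in\{0,\dots,m\}$ when $|S_e\triangle S_{e'}|\le k$, and call the connected components *clusters*.

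**Lemma F.1.** *Under (3), there are distinct nodes $i,j$ for which*

$$c(e)=\mathbf 1\{i\in S_e\}-\mathbf 1\{j\in S_e\}$$

*is constant on every cluster.*

*Proof.* Choose a spanning forest and orient its edges, of which there are at most $m$. Give node $a$ the vector with entry $\mathbf 1\{a\in S_e\}-\mathbf 1\{a\in S_{e'}\}$ at each forest edge $(e,e')$. Two nodes with the same vector have the required property.

Each entry is nonzero for at most $k$ nodes. If $mk\le d-2$, at least two nodes have the zero vector. In the other case, choose a node uniformly at random. Each entry of its vector takes values in $\{-1,0,1\}$ and has entropy at most $(k/d)\log(2\mathrm ed/k)$. By (3), the vector has entropy less than $\log d$. The $d$ vectors therefore cannot all be distinct. ∎

### F.2 The two models

For $\theta\in[0,1]$, define

$$H_\theta(a,b)=b+\tfrac\theta2(2a-1)(b^2-b),\qquad H=H_1.$$

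Each $H_\theta(a,\cdot)$ is a bijection of $[0,1]$, with derivative

$$\partial_bH_\theta(a,b)=1+\tfrac\theta2(2a-1)(2b-1)\in[\tfrac12,\tfrac32].\tag{11}$$

Take $i,j$ from Lemma F.1 and set

$$\mathsf M^{\to}:\ Z_i=U_i,\ \ Z_j=H(Z_i,U_j),\qquad\qquad\mathsf M^{\leftarrow}:\ Z_j=U_j,\ \ Z_i=H(Z_j,U_i).$$

In both models, the nodes in $A=[d]\setminus\{i,j\}$ are isolated and have factual density $\frac12+z$. Each has mean $7/12$ when untargeted and $1/2$ when targeted. The squared edge margin is

$$\tfrac14\int_0^1(2a-1)^2\,da\int_0^1(b^2-b)^2\,db=\tfrac1{360}>\tfrac1{19^2}.$$

Both SCMs are regular with $\Delta=1$, $B=L=2$ and $\beta=1/19$.

**Gates.** For $e,e'$ in different clusters, let $h=|(S_e\triangle S_{e'})\cap A|$, so that $h\ge k-1$. For $y\in\mathbb R^A$, define

$$\ell_{ee'}(y)=\frac{12}h\Big[\sum_{a\in A\cap(S_e\setminus S_{e'})}\big(y_a-\tfrac12\big)+\sum_{a\in A\cap(S_{e'}\setminus S_e)}\big(\tfrac7{12}-y_a\big)\Big].$$

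Then $\ell_{e'e}=1-\ell_{ee'}$, and $\ell_{ee'}(\mathbf Z_A)$ has mean zero in environment $e$. Call $y$ *$e$-typical* if $\ell_{ee'}(y)\le1/4$ for every $e'$ outside the cluster of $e$. By Hoeffding's inequality, $\mathbf Z_A$ fails to be $e$-typical in environment $e$ with probability at most

$$\zeta=m\exp\big(-(k-1)/1152\big).$$

Let $\mathcal C_\pm=\{e:c(e)=\pm1\}$. These sets are unions of clusters and do not contain $0$. If $\mathcal C_\pm$ is empty, put $G_\pm=0$. Otherwise consider

$$M_\pm(y)=\min_{e\in\mathcal C_\pm}\ \max_{e'\notin\mathcal C_\pm}\ell_{ee'}(y).$$

At an $e$-typical point, $M_\pm\le1/4$ if $e\in\mathcal C_\pm$, and $M_\pm\ge3/4$ otherwise. The function $M_\pm$ is $12$-Lipschitz for $\|\cdot\|_\infty$. Mollify it with uniform error at most $1/12$. Then compose it with a fixed smooth $[0,1]$-valued function that equals $1$ on $(-\infty,1/3]$ and $0$ on $[2/3,\infty)$. This gives a smooth gate $G_\pm$, with an absolute Lipschitz constant, such that

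$$G_\pm(y)=\mathbf 1\{c(e)=\pm1\}\qquad\text{for every }e\text{-typical }y.\tag{12}$$

**Decoders.** Evaluate the gates at $y=\mathbf Z_A$, which is a function of $v_A$. Define two diffeomorphisms of the square:

$$\Phi^\to(v_i,v_j)=\big(v_i,\,H_{G_-}(v_i,v_j)\big),\qquad\Phi^\leftarrow(v_i,v_j)=\big(H_{G_+}(v_j,v_i),\,v_j\big).$$

Each model applies its own map to obtain $\mathbf Y=\Phi(v_i,v_j)$, and then outputs

$$g(v)=\big(v_A,\ (\Phi^\to)^{-1}(\mathbf Y),\ (\Phi^\leftarrow)^{-1}(\mathbf Y)\big)\in[0,1]^{d+2}.$$

The observation is the same function of $(v_A,\mathbf Y)$ in both models, so the decoders have the same image. In each model, $d$ of the observed coordinates are exactly the residuals. The decoders are therefore smooth embeddings with exact linear readouts. By (11), the other two coordinates have derivatives bounded by an absolute constant. Assumption 2.2 follows with $\alpha=0$ and an absolute $L_0\ge2$.

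### F.3 Indistinguishability

**Lemma F.2.** *In every environment, the two paired laws are within total variation distance $2\zeta$.*

*Proof.* Use the same $\mathbf U$ and the same replacement draws on $A$ in both models. With probability at least $1-2\zeta$, the factual value of $\mathbf Z_A$ is $0$-typical and its interventional value is $e$-typical. Condition on any such values. They are independent of the variables at $i$ and $j$.

By (12), the factual value of $\mathbf Y$ is $(U_i,U_j)$ in both models. Its interventional value is as follows.

| Targets among $i,j$ | $(G_+,G_-)$ | $\mathbf Y$ in $\mathsf M^\to$ | $\mathbf Y$ in $\mathsf M^\leftarrow$ |
|---|---|---|---|
| neither | $(0,0)$ | $(U_i,U_j)$ | $(U_i,U_j)$ |
| $i$ only | $(1,0)$ | $(V_i,V_j)=(\xi_i,U_j)$ | $(H(V_j,V_i),V_j)=(\xi_i,U_j)$ |
| $j$ only | $(0,1)$ | $(V_i,H(V_i,V_j))=(U_i,\xi_j)$ | $(V_i,V_j)=(U_i,\xi_j)$ |
| both | $(0,0)$ | $(V_i,V_j)$ | $(V_i,V_j)$ |

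In the last row, $(V_i,V_j)$ is independent of $\mathbf U$. By (1) and (11), it has density $1+\frac12(2v_i-1)(2v_j-1)$ in both models. The conditional paired laws thus agree in all four cases. ∎

**Lemma F.3.** *There is an absolute $\epsilon_0>0$ with the following property. Suppose two models have the mechanisms of $\mathsf M^\to$ and $\mathsf M^\leftarrow$ on a connected component $\{i,j\}$. Suppose also that their factual observations, generated from the same $\mathbf U$, agree with probability at least $5/6$. Then no output is $\epsilon_0$-correct for both.*

*Proof.* If an output is $\epsilon$-correct for both, one coordinate of its encoder approximates $H(U_i,U_j)$ in the first model. The same coordinate approximates some possibly reflected endogenous variable $W$ of the second. Hence

$$\mathbb P\big(|H(U_i,U_j)-W|\le2\epsilon\big)\ge\tfrac56-2\epsilon.$$

If $W$ belongs to another component, it is independent of $(U_i,U_j)$, and (11) bounds this probability by $8\epsilon$. Otherwise $W$ is $U_j$, $H(U_j,U_i)$ or a reflection of one of them. The difference is then one of four nonzero polynomials in $(U_i,U_j)$, so the probability tends to zero with $\epsilon$. A sufficiently small absolute $\epsilon_0$ gives a contradiction in every case. ∎

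*Proof of Theorem 4.4.* Suppose $n$ is below the stated bound. Then $2nm\zeta<1/3$, and in particular $\zeta<1/6$. By Lemma F.2, the laws of the complete data are at total variation distance less than $1/3$. The factual observations agree whenever $\mathbf Z_A$ is $0$-typical, so Lemma F.3 makes the two success events disjoint. Their probabilities sum to less than $4/3$, and one of them is less than $2/3$. ∎

### F.4 Proof of Corollary 4.5

Padding observations with zeros extends each hard instance to any $D\ge d+2$.

**Randomized upper bound.** Apply Theorem 4.3 with $p=B^{-2}$ and $\delta=1/3$.

**Randomized lower bound.** Suppose $2^m\le d/32$. We bound the success probability of each fixed design under one prior on models, which also bounds that of every randomized design.

Let $g(v)=v$. Select $\lfloor d/4\rfloor$ disjoint pairs of nodes successively and uniformly, and orient each pair by a fair coin. Give each child the mechanism $H$ and every other node the identity mechanism.

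At each selection, $r\ge d/2$ nodes remain, and they have at most $2^m$ different target signatures. The selected nodes have equal signatures with probability at least

$$\frac{r2^{-m}-1}{r-1}\ge2^{-m-1}.$$

There are at least $8\cdot2^m$ selections, so some selected pair has equal signatures with probability at least $1-e^{-4}$.

Reverse the first such pair. This preserves the prior. It also preserves the data law, because only the first and last rows of the table above occur. By Lemma F.3, no output is correct for both orientations. The average success probability is at most $(1+e^{-4})/2<2/3$. Hence $m_{\mathrm{rand}}>\log_2d-5$.

**Fixed upper bound.** Let $1\le k\le\sqrt d$ be an integer. Arrange the nodes in $\lceil d/k^2\rceil$ square grids of side $k$, the last possibly incomplete. Use all rows and columns as target sets. There are at most $4d/k$ environments, and (D1) holds because a row and a column share at most one node.

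Every $P_e$ has density in $[B^{-k},B^k]$. Thus (D2) holds with $\kappa=B^k$ by Cauchy–Schwarz, and (D3) holds with $e_I=0$. Theorem 4.2 requires $d^{O(1)}B^{ck}$ pairs. Take $k=\lfloor c_1\log n\rfloor$ for a small constant $c_1$. When $C$ is large and $d^C\le n\le e^{\sqrt d}$, this choice is admissible and $n$ pairs suffice. Hence $m_{\mathrm{fix}}=O(d/\log n)$.

**Fixed lower bound.** If $m>(d-2)/2$, there is nothing to prove. Otherwise apply Theorem 4.4 with $k=\lfloor(d-2)/m\rfloor\ge2$. It gives

$$k-1\le1152\log(6nm^2)=O(\log n),$$

and therefore $m_{\mathrm{fix}}=\Omega(d/\log n)$. ∎
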